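# Duality between Hermitian and Non-Hermitian Disordered Wires across the Localization Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations express the level correlations and eigenvector overlaps of non-Hermitian random matrices through Hermitian level statistics. We prove that the duality of level statistics persists when ergodicity is lost. We study a $W$-channel wire with a circular complex white-noise potential in classes A, AI†, and AII†, with one reflecting end and a uniformly random boundary condition at the other. Let $W\to\infty$ at any fixed ratio of length to localization length. The eigenvalue pair correlation at microscopic distance from the real axis then converges, and it is determined by the Poisson transform of the pair correlation of the corresponding Hermitian wire. It reduces to the predicted random-matrix formulas for short wires, and at every positive length it decays as the inverse cube of the separation. On the real axis, and for every $W$, we also prove an exact duality between local eigenvector overlaps and Hermitian eigenfunction intensities, and we compute the Chalker–Mehlig diagonal overlap.

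## I. Introduction

Non-Hermitian random matrices have three bulk universality classes, A, AI†, and AII†, which correspond to Dyson's classes with $\beta=2,1,4$. Using replicas, Chen, Xiao, Liu, and Ryu [1] related their pair correlations by

$$\pi^2R_2(\omega)=\frac12\frac{d^2}{ds^2}\big[s^2\mathcal P_2(s)\big],\qquad \mathcal P_2(s)=\frac1\pi\int\frac{s/2\pi}{x^2+(s/2\pi)^2}\,R_2^{\rm H}(dx).\tag{1}$$

Here $s=|\omega|^2$, and $R_2^{\rm H}$ is the unfolded Hermitian pair correlation, including its self-correlation. Chen, Xiao, and Ryu [2] found that $\mathcal P_2$ also controls the eigenvector overlaps of Ref. [3]. They asked whether such relations survive in the regimes between ergodicity and Anderson localization.

The standard example of such a regime is a thick wire whose length is comparable to its localization length. Hermitian wires are described in the physics literature by the nonlinear $\sigma$ model and by the Dorokhov–Mello–Pereyra–Kumar (DMPK) equation [4–6]. The non-Hermitian crossover has been studied rigorously in class A. Shcherbina and Shcherbina [7] treated characteristic polynomials of critical band matrices. Han [8] constructed the critical eigenvalue process and eigenvector profile of a periodic block band matrix, with correlations given by averages over matrix Brownian bridges. Ref. [8] also discusses the Hermitian crossover constructed by Ghosal and Remy. To our knowledge, no identity between the two crossovers has been established, and the non-Hermitian crossover has not been determined in classes AI† and AII†.

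In this work, we prove Eq. (1) at every finite length, in all three classes, for the white-noise wires of Sec. II A in the limit of many channels. The non-Hermitian problem is an ordinary eigenvalue problem, and the statistics are taken near the real axis, which is the center line of its spectrum. We also obtain exact results for diagonal overlaps. Off-diagonal overlaps are not treated.

The proof uses no replicas. We show that the angles between the non-Hermitian solution spaces at two nearby energies asymptotically obey the same equation as the reflection eigenvalues of an absorbing Hermitian wire.

Several ingredients have earlier origins. The equality of the two noise generators is an instance of Flensted-Jensen's correspondence between real and complex groups [9]. Reflection eigenvalues with absorption were studied in Ref. [10]. Product generating functions linking the DMPK equation to the $\sigma$ model go back to Rejaei and to Brouwer and Frahm [11]. We also use the perturbed test function method [12] and Brownian motion on positive matrices [13].

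Section II states the results. Section III proves the duality of level statistics, Sec. IV treats eigenvectors, and Sec. V concludes. The appendices contain the detailed calculations.

## II. Summary of Main Results

### A. Symmetry Classes and Wire Models

Fix $\beta\in\{1,2,4\}$. Let $d=2$ for $\beta=4$ and $d=1$ otherwise, and put

$$\theta=\beta/2,\qquad n=dW,\qquad \gamma=\theta W+1-\theta,\qquad \Lambda=\operatorname{diag}(I_n,-I_n).$$

Vectors in $\mathbb C^{2n}$ are written $\psi=(\psi_+,\psi_-)$, and $\|\cdot\|$ is the Hilbert–Schmidt norm.

For $\beta=2$, let $\mathfrak g$ be the space of all complex $2n\times2n$ matrices. For $\beta=1$ and $4$, put $\epsilon=1$ and $-1$, respectively, and define

$$\Omega=\begin{pmatrix}0&I\\-\epsilon I&0\end{pmatrix},\qquad A^\sharp=\Omega^{-1}A^T\Omega,\qquad \mathfrak g=\{A:A^\sharp=-A\}.$$

Let $B^{\rm H}$ be standard Brownian motion on $\mathfrak g_0=\{A\in\mathfrak g:A^\dagger\Lambda+\Lambda A=0\}$ for the squared norm $\|A\|^2/d$. Let $B=(B_1+iB_2)/2$, where $B_1,B_2$ are independent copies of $B^{\rm H}$. The two wires on $0\le t\le\tau$ are

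$$\mathcal H^{\rm H}=-i\Lambda\partial_t+i\Lambda\dot B^{\rm H},\qquad \mathcal H=-i\Lambda\partial_t+i\Lambda\dot B .\tag{2}$$

The first is Hermitian. For $\beta=1,4$, both satisfy $\mathcal C\mathcal H^T\mathcal C^{-1}=\mathcal H$ with $\mathcal C=\Lambda\Omega^{-1}$ and $\mathcal C\mathcal C^*=\epsilon I$. The mean free path is of order $1/W$. Intensities decay on the scale $1$ (Theorem 2), so $\tau$ is the length in units of the localization length.

Call an $n\times n$ matrix $K$ *allowed* if $\beta=2$ or $K^T=\epsilon K$. Let $\mathfrak M$ be the closure, in the Grassmannian, of the subspaces $\{\psi_-=K\psi_+\}$ with $K$ allowed. It has complex dimension $W\gamma$. The compact group $\mathsf G$ generated by $\mathfrak u=\{A\in\mathfrak g:A^\dagger=-A\}$ acts transitively on it.

At $t=0$ we impose $\psi_+=K_0\psi_-$, with $K_0$ a fixed allowed unitary matrix. At $t=\tau$ we impose $\psi\in\xi$, where the subspace $\xi$ is independent of the noise:

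- For $\mathcal H$, $\xi$ is uniform on $\mathfrak M$.
- For $\mathcal H^{\rm H}$, $\xi=\{\psi_-=K\psi_+\}$, with $K$ uniform among allowed unitary matrices.

To define the spectrum, solve the Stratonovich equation

$$dY_z=(iz\Lambda\,dt+\circ\,dB)\,Y_z,\tag{3}$$

or its analog with $B^{\rm H}$, starting from an orthonormal frame of the left boundary condition. Let $\Xi$ be an orthonormal frame of $\xi^\perp$. Then $\det(\Xi^\dagger Y_z(\tau))=f(z)^d$, where $f$ is entire of exponential type and is a Pfaffian for $\beta=4$. The eigenvalues are the zeros of $f$, so each Kramers pair is counted once.

### B. Level Statistics

Take $(k_+,k_-)=(1,2),(1,1),(2,1)$ for $\beta=1,2,4$, and let $\mathfrak X=[0,1]^{k_+}\times(-\infty,0]^{k_-}$. Give the first $k_+$ coordinates the weight $m_a=1$ and the others the weight $m_a=-\theta$, so that $\sum_am_a=0$. Define $U(x)=\sum_am_ax_a\ge0$ and

$$\mathcal M=\sum_a\Big[\frac{\theta}{m_a}x_a(1-x_a)\partial_a^2+m_a(1-2x_a)\partial_a+\sum_{b\ne a}\frac{2m_bx_a(1-x_a)}{x_a-x_b}\partial_a\Big].\tag{4}$$

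This is the radial Laplacian of the supersymmetric $\sigma$ model [4].

Call a smooth function $u$ on $\mathfrak X$ *admissible* if it is symmetric in variables of equal weight and, at each point, $m_a^{-1}\partial_au$ has the same value for all $a$ with $x_a=0$. Consider

$$\partial_tu=\mathcal Mu-\frac s\tau\mathbf 1_{t\le\tau}\,Uu,\qquad u(0,x)=1.\tag{5}$$

A solution is required to be bounded and admissible, with jointly continuous $x$-derivatives. It must satisfy the time-integrated equation wherever the $x_a$ are distinct.

**Theorem 1.** *Fix $\beta\in\{1,2,4\}$ and $0<\tau<\infty$. For the wires of Sec. II A, the following hold as $W\to\infty$.*

*(a) The spectrum of $\mathcal H^{\rm H}$ is stationary with density $W\tau/\pi$. Its unfolded pair correlation converges vaguely to a measure $R_2^{\rm H}$.*

*(b) In the variable $\zeta=\sqrt{\tau/\theta}\,z$, the mean eigenvalue density of $\mathcal H$ converges vaguely to $1/\pi$. Its pair correlation converges vaguely on $\zeta_1\neq\zeta_2$ to a function $R_2(\zeta_1-\zeta_2)$. The limits $R_2$ and $R_2^{\rm H}$ satisfy Eq. (1).*

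*(c) Equation (5) has a unique solution, and*

$$\mathcal P_2(s)=1-2\mathcal V''(s),\qquad \mathcal V(s)=-\int_0^\infty\partial_1u(t,0)\,dt .\tag{6}$$

**Corollary.** *(a) As $\tau\to0$, $\mathcal P_2$ and $R_2$ converge to the random-matrix expressions of Refs. [1,2].*

*(b) For fixed $\tau>0$,*

$$\pi^2R_2(\omega)-1\sim-\frac{\sqrt{2\tau/\beta}}{16\,|\omega|^3}\qquad(|\omega|\to\infty).\tag{7}$$

*The limiting variance of the number of eigenvalues in $|\zeta|<r$ is asymptotic to $\frac{1}{4\pi}\sqrt{2\tau/\beta}\;r\log r$ as $r\to\infty$.*

Thus the statistics are neither random-matrix nor Poisson at any $0<\tau<\infty$. Part (b) is a non-Hermitian counterpart of the Altshuler–Shklovskii correlations [14]. It replaces the perimeter law of the ergodic classes [15].

### C. Eigenvector Overlaps

Let $\Pi_a(t,t')$ be the kernel of the spectral projector of $\mathcal H$ at the eigenvalue $\lambda_a$. The local overlap and the Chalker–Mehlig diagonal overlap are

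$$o_a(t)=\frac1d\|\Pi_a(t,t)\|^2,\qquad O_{aa}=\frac1d\iint\|\Pi_a(t,t')\|^2\,dt\,dt' .$$

For $\mathcal H^{\rm H}$, let $I_a(t)=|\psi_a(t)|^2$, where $\psi_a$ is a normalized eigenfunction with eigenvalue $E_a$.

**Theorem 2.** *Let $W\ge1$ and $\tau>0$. Let $\Phi$ be a continuous functional on positive continuous functions on $[0,\tau]$, homogeneous of degree one, with $0\le\Phi(h)\le C\sup h$. The densities below have continuous versions, and for real $z$ and $E$,*

$$\mathbb E\sum_a\Phi(o_a)\,\delta^{(2)}(z-\lambda_a)=\gamma\,\mathbb E\sum_a\Phi(I_a)\,\delta(E-E_a)=\frac{W\gamma}{\pi}\,\mathbb E\,\Phi(\mathcal I).\tag{8}$$

*Here $\mathcal I(\tau-t)=\exp(\sqrt2\,w_t-t)$, with $w$ a standard real Brownian motion. Moreover, for real $z$,*

$$\mathbb E\sum_aO_{aa}\,\delta^{(2)}(z-\lambda_a)=\frac{W\gamma}{\pi}\int_0^\tau\!\!\int_0^\tau e^{(\beta-2)|t-t'|/4}\,dt\,dt' .\tag{9}$$

Profiles of this form are known for critical one-dimensional Schrödinger operators [16]. Equation (9) separates the classes sharply. For long wires it grows linearly in $\tau$ in class AI†, quadratically in class A, and exponentially in class AII†.

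## III. Duality of Level Statistics

### A. A Common Generator

In the non-Hermitian wire, let $P,P'$ be the orthogonal projectors onto the ranges of $Y_{z_1}(t),Y_{z_2}(t)$. Put $Q=1-P$ and $Q'=1-P'$. Let $T_1,\dots,T_W\in[0,1]$ be the eigenvalues of $PQ'P$ on the range of $P$, which are the squared sines of the principal angles.

In the Hermitian wire take $z=i\eta$ with $\eta>0$. Since $Y^\dagger\Lambda Y$ decreases, the range of $Y$ is $\{\psi_+=R\psi_-\}$, with $R$ a strict contraction for $t>0$. Here let $T_1,\dots,T_W$ be the eigenvalues of $1-R^\dagger R$.

For $\beta=4$, both sets of eigenvalues are doubly degenerate, because they are functions of the singular values of an antisymmetric matrix. We list each pair once. Put $p_k=\sum_iT_i^k$.

We continue both processes beyond $t=\tau$ with the $z$ term in Eq. (3) switched off, and call this the *free evolution*. The parameters are matched by

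$$\sigma:=\frac s\tau=\frac{|z_1-z_2|^2}{\theta}=4W\eta .\tag{10}$$

The DMPK operator in these variables is

$$\mathcal D=\sum_i\big[T_i^2(1-T_i)\partial_i^2-T_i^2\partial_i\big]+\beta\sum_{i\ne j}\frac{(1-T_i)T_iT_j}{T_i-T_j}\partial_i .$$

Write $2\Gamma(F,G)=\mathcal D(FG)-F\mathcal DG-G\mathcal DF$. Symmetrizing the double sum gives

$$\begin{gathered}\mathcal Dp_k=k(A_k-A_{k+1}),\qquad \Gamma(p_j,p_k)=jk\,(p_{j+k}-p_{j+k+1}),\\ A_k=\theta\sum_{j=1}^{k-1}p_jp_{k-j}+(1-\theta)(k-1)p_k .\end{gathered}\tag{11}$$

In particular, $\mathcal Dp_1=-A_2\le-(p_1^2+p_2)/2$.

Choose an orthogonal basis $e_a$ of $\mathfrak u$ with $\|e_a\|^2=d$, each element block diagonal or block off-diagonal.

**Lemma 1.** *Let $P,P'$ be projectors, not necessarily orthogonal, whose ranges and kernels lie in $\mathfrak M$. Define derivations by $\delta_aP=Qe_aP$ and $\delta_a'P'=Q'e_aP'$. Then $\sum_a\delta_a^2=\sum_a\delta_a'^2=0$. On functions of $p_k=d^{-1}\operatorname{Tr}(PQ')^k$,*

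$$-\sum_a\delta_a\delta_a'=\mathcal D .$$

The proof is in Appendix A. The derivation $\delta_a$ moves the range of $P$ holomorphically and fixes its kernel.

*Hermitian wire.* Apply the lemma to

$$P=\begin{pmatrix}0&R\\0&1\end{pmatrix},\qquad P'=\begin{pmatrix}1&0\\R^\dagger&0\end{pmatrix},$$

for which $\operatorname{Tr}(PQ')^k=\operatorname{Tr}(1-R^\dagger R)^k$. The two ranges are $\Lambda$-orthogonal complements, so $\mathfrak g_0$ moves both by the same matrix.

A basis of $\mathfrak g_0$ consists of the diagonal $e_a$ and $i$ times the off-diagonal $e_a$. The diagonal elements leave $T$ invariant, so the sign of their contribution is immaterial. The noise generator on functions of $T$ is therefore $-\frac12\sum_a(\delta_a+\delta_a')^2=\mathcal D$. The energy adds $dR=-2\eta R\,dt$, so the full generator is

$$\mathcal D+\frac\sigma W\sum_i(1-T_i)\partial_i .\tag{12}$$

*Non-Hermitian wire.* The coefficients of $B$ in the basis $e_a$ are independent circular Brownian motions of variance $t/2$. The noise generator is thus $\frac12\sum_a(\delta_a+\delta_a')(\bar\delta_a+\bar\delta_a')$. The real vector field $\rho_a=\delta_a+\delta_a'+\bar\delta_a+\bar\delta_a'$ conjugates both projectors by $e_a$. By Lemma 1, the full generator is

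$$\mathcal A=\frac14\sum_a\rho_a^2+\mathcal S+X,\qquad \mathcal S=-\frac12\sum_a\big(\delta_a\delta_a'+\bar\delta_a\bar\delta_a'\big),\tag{13}$$

where $XP=iz_1Q\Lambda P+{\rm H.c.}$ and $XP'=iz_2Q'\Lambda P'+{\rm H.c.}$ On functions of $T$, the first term vanishes and $\mathcal S=\mathcal D$.

The drift $X$ does not preserve functions of $T$. However, the first term rotates the pair at the large rate $\gamma$, and after averaging $X$ acts like absorption. The next lemma makes this precise.

**Lemma 2.** *The following hold in both wires as $W\to\infty$, with bounds locally uniform in $z_1,z_2$.*

*(i) All moments of $p_1(t)$ are bounded uniformly in $t$ and $W$, and $\mathbb Ep_1(t)\le Ce^{-ct}$.*

*(ii) Let $\ell=\sum_i\phi(T_i)$, with $\phi\in C^2[0,1]$ and $\phi(0)=0$. Let $g$ and its first three derivatives be bounded. Uniformly for bounded $t$,*

$$\mathbb Eg(\ell_t)=g(0)+\int_0^t\mathbb E\big[\mathcal Dg(\ell)+\sigma\mathbf 1_{t'\le\tau}\,\phi'(0)g'(\ell)\big]dt'+o(1).\tag{14}$$

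*(iii) In the non-Hermitian wire, $v=2\operatorname{Tr}\Lambda P$ satisfies $\int_0^\tau v\,dt\to-2d\tau\operatorname{Im}z_1/\theta$ in $L^2$.*

The proof is in Appendix B.

### B. Nonlinear $\sigma$ Model

For $x\in\mathfrak X$, define

$$\Psi_x(T)=\prod_{a,i}(1-x_aT_i)^{m_a}\in[0,1].$$

**Lemma 3.** *We have $\mathcal D\Psi_x=\mathcal M\Psi_x$. The equation in (5) has at most one solution for given initial data.*

The proof is in Appendix C.

Put $u_W(t,x)=\mathbb E\Psi_x(T(t))$ in either wire. An $x$-derivative of $\Psi_x$ of order $k$ is bounded by $C(1+p_1)^k$. Also $m_a^{-1}\partial_a\Psi_x=-p_1\Psi_x$ at $x_a=0$. Hence $u_W$ is admissible, with uniformly bounded derivatives.

When all $x_a<1$, apply Eq. (14) with $\phi(T)=\sum_am_a\log(1-x_aT)\le0$, and with $g$ equal to the exponential on $(-\infty,0]$. Here $\phi'(0)=-U(x)$. This shows that $u_W$ is asymptotically equicontinuous in $t$. Every subsequence therefore has a further subsequence that converges locally uniformly, together with all $x$-derivatives, to a solution of Eq. (5). By Lemma 3, the limit is unique and is the same for both wires.

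Since $\mathbb Ep_1(t)=-\partial_1u_W(t,0)$, Lemma 2(i) gives

$$\mathcal V_W:=\mathbb E\int_0^\infty p_1(t)\,dt\longrightarrow\mathcal V(s)\qquad\text{in both wires.}\tag{15}$$

It remains to express both pair correlations through $\mathcal V_W$.

### C. Non-Hermitian Pair Correlation

Let $b(P)=d^{-1}\log|\det\Xi^\dagger\hat Y|^2$, where $\hat Y$ is an orthonormal frame of the range of $P$. Its law does not depend on $P$ and has all moments. Therefore

$$\mathcal W(P,P')=\mathbb E_\xi[b(P)-b(P')]^2$$

is continuous and vanishes when $P=P'$.

Itô's formula for $\log\det Y^\dagger Y$ has a constant second-order term, which cancels in a difference. It gives

$$\log\Big|\frac{f(z_1)}{f(z_2)}\Big|^2=\mu_\tau+b(P_\tau)-b(P'_\tau)-\frac1d\int_0^\tau(v\operatorname{Im}z_1-v'\operatorname{Im}z_2)\,dt.\tag{16}$$

Here $v'=2\operatorname{Tr}\Lambda P'$, and $\mu_t=\frac2d\operatorname{Re}\int_0^t\operatorname{Tr}[(P-P')\,dB]$ is a martingale with quadratic variation $2\int_0^tp_1$.

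To evaluate $\mathcal W$, run the free evolution from an arbitrary pair $P,P'$, with transfer matrix $M_t$. Then $\mu_t+b(P_t)-b(P_t')$ equals $b(P)-b(P')$ computed with the boundary condition $M_t^{-1}\xi$. This subspace is again uniform, because the law of $M_t$ is invariant under conjugation by $\mathsf G$. The mean of $b(P_t)-b(P'_t)$ over $\xi$ is zero, so

$$\mathcal W(P,P')=2\,\mathbb E\int_0^tp_1\,dt'+\mathbb E\,\mathcal W(P_t,P_t').$$

The last term tends to zero, since $\mathcal Dp_1\le-p_1^2/2$. Consequently, $\mu_\tau+b(P_\tau)-b(P'_\tau)$ has mean zero and variance exactly $2\mathcal V_W$.

By Lemma 2(iii), the integral in Eq. (16) converges in $L^2$ to a constant. The left side of Eq. (16) thus has

$$\text{mean}\to\frac{2\tau}{\theta}\big[(\operatorname{Im}z_1)^2-(\operatorname{Im}z_2)^2\big],\qquad\text{variance}\to2\mathcal V(s),$$

with locally uniform bounds.

The eigenvalue counting measure is $\pi^{-1}\partial\bar\partial\log|f|^2$. Its mean therefore tends to $\tau/(\pi\theta)$, which is $1/\pi$ in the variable $\zeta$.

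The covariance of $\log|f(z_1)|^2$ and $\log|f(z_2)|^2$ is minus half the variance of their difference, up to functions of one variable. Those functions are annihilated by the two Laplacians. Hence the covariance of the counting measure converges, as a distribution in $\zeta_1,\zeta_2$, to

$$-\pi^{-2}(\partial_\omega\bar\partial_\omega)^2\,\mathcal V(|\omega|^2),\qquad\omega=\zeta_1-\zeta_2.\tag{17}$$

The first and second moment measures are positive, so they converge vaguely. Using $(\partial_ss\partial_s)^2=\partial_s^2s^2\partial_s^2$, we obtain for $s>0$

$$\pi^2R_2=1-(s^2\mathcal V'')''.\tag{18}$$

### D. Hermitian Pair Correlation

Up to a constant, $f^d=\det Y_-\det(1-KR)$ for $\operatorname{Im}z>0$. Itô's formula gives $f(z)=c\,e^{-izW\tau+F(z)}$, where $c$ is random but independent of $z$, and

$$F(z)=\frac1d\int_0^\tau\operatorname{Tr}\big(R_z\,dB^{\rm H}_{-+}\big)+\frac1d\operatorname{Tr}\log\big(1-KR_z(\tau)\big).\tag{19}$$

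The two terms are centered and orthogonal. The first has mean square $\mathbb E\int_0^\tau(W-p_1)\,dt$.

Put $\mathcal W^{\rm H}(R)=\mathbb E_K|d^{-1}\operatorname{Tr}\log(1-KR)|^2$. Averaging over a scalar phase of $K$ bounds the fourth moment of this trace uniformly in $R$. Thus $\mathcal W^{\rm H}$ is continuous on the allowed contractions. It takes a constant value $\mathcal W_0$ on the unitary ones.

We claim that, for the free evolution started at an allowed strict contraction $R_0$,

$$\mathcal W_0-\mathcal W^{\rm H}(R_0)=\mathbb E\int_0^\infty p_1\,dt.\tag{20}$$

Write $(-K,1)M_t=L_t(-K_t,1)$, with $L_t$ invertible and $K_t$ unitary. The expression (19) at time $t$ then equals $\alpha_t+d^{-1}\operatorname{Tr}\log(1-K_tR_0)$, where $\alpha_t$ does not depend on $R_0$.

Rotating the noise and $K$ by a block-diagonal element of $\mathsf G$ preserves their law. It fixes $\alpha_t$ and acts transitively on $K_t$. So $K_t$ is uniform and independent of $\alpha_t$. Comparing the two mean squares shows that

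$$\mathcal W^{\rm H}(R_0)+\mathbb E\int_0^tp_1\,dt'-\mathbb E\,\mathcal W^{\rm H}(R_t)$$

does not depend on $R_0$. As $R_0$ tends to a unitary matrix, this quantity tends to zero, because $\mathbb Ep_1(t)\le p_1(0)$. Letting $t\to\infty$ proves Eq. (20). Therefore

$$C(\eta):=\mathbb E|F(i\eta)|^2=W\tau+\mathcal W_0-\mathcal V_W(s),\qquad s=4W\tau\eta .\tag{21}$$

The gauge transformation $e^{iE\Lambda t}$ shows that $F$ is stationary under real translations. It is also analytic and bounded in $L^2$. This has two consequences:

- We have $\mathbb EF(i\eta)\overline{F(i\eta')}=C((\eta+\eta')/2)$. By the Bernstein–Widder theorem, $C$ is completely monotone. Also $\mathbb E|F'(i\eta)|^2=C''(\eta)/4$.
- The function $\mathbb EF(z)F(z')$ is a bounded entire function of $z-z'$, and hence constant. Thus $\mathbb E(F')^2=0$.

Together they give $\mathbb E(\operatorname{Im}F')^2=C''/8$.

For real $z$, the matrix $R$ is unitary, and $f^d/\overline{f^d}$ is a constant multiple of $\det Y_+/\overline{\det Y_-}$. By Eq. (3), this ratio does not depend on $z$. Hence $f^d$ is a constant multiple of a real entire function, and all its zeros are real. Hadamard's factorization gives

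$$\operatorname{Im}F'(i\eta)=W\tau-\sum_a\frac{\eta}{E_a^2+\eta^2}.$$

Taking the mean shows that the density is $W\tau/\pi$.

Two Poisson kernels of width $\eta$ convolve to one of width $2\eta$, which equals $s/2\pi$ after unfolding. Taking the mean square therefore gives, for the Poisson transform at finite $W$,

$$\mathcal P_2^{W}(s)=1+\frac{C''(\eta)}{8W^2\tau^2}=1-2\mathcal V_W''(s).$$

By Eq. (21), each $\mathcal V_W$ is a Bernstein function. The convergence (15) therefore extends to all derivatives on $s>0$, and $\mathcal V$ is a Bernstein function.

Stationarity and the Cauchy–Schwarz inequality bound the pair correlation of every unit interval by a constant times $\mathcal P^W_2(1)$. Poisson transforms thus pass to vague subsequential limits. They determine an even measure, so the limit $R_2^{\rm H}$ exists and $\mathcal P_2=1-2\mathcal V''$. Together with Eq. (18), this proves Theorem 1. ∎

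### E. Asymptotics

*Short wires.* Fix $s$. The Hermitian moment bounds of Appendix B are uniform as $\tau\to0$. Thus $\mathcal Mu$ stays bounded, and Eq. (5) gives $u(\tau,x)\to e^{-sU(x)}$.

The same initial data arise as $W\to\infty$ when $R_0$ is $e^{-s/2W}$ times an allowed unitary matrix. The compactness argument of Sec. III B, Lemma 3, and Eq. (20) give

$$\lim_{\tau\to0}\mathcal V(s)=\lim_{W\to\infty}\sum_{k\ge1}\frac{\mathcal K_W(k)}{k^2}\big(1-e^{-ks/W}\big),$$

where $\mathcal K_W$ is the form factor of Dyson's circular ensemble. These are Bernstein functions, so we may differentiate. The result is

$$\mathcal P_2(s)\to\lim_{W\to\infty}\Big[1+\frac2{W^2}\sum_{k\ge1}\mathcal K_W(k)e^{-ks/W}\Big].$$

The right side is the Poisson transform of the Wigner–Dyson pair correlation [17]. This proves part (a) of the Corollary.

*Large separation.* Fix $\tau$ and let $s\to\infty$. In the Hermitian wire put $y_k=\mathbb Ep_1^k$. Equations (11) and (12) give, on $[0,\tau]$,

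$$y_3'\le3\sigma y_3^{2/3}-3\theta y_3^{4/3}+Cy_3,\qquad y_1'=\sigma(1-y_1/W)-\theta y_2+O(y_1).$$

The first relation implies $y_3^{1/3}\le\sqrt{\sigma/\theta}+C$. After $W\to\infty$, the second gives $\int_0^\tau y_2=\sigma\tau/\theta+O(\sqrt\sigma)$. Since $y_2^2/y_3\le y_1\le y_3^{1/3}$, it follows that $\int_0^\tau y_1=\tau\sqrt{\sigma/\theta}+O(1)$.

For $t>\tau$, the inequality $y_1'\le-y_1^2/2$ gives $y_1\le2/(t-\tau)$. Appendix B also gives $y_1\le C\sqrt s\,e^{-c(t-\tau)}$. Therefore

$$\mathcal V(s)=\sqrt{\tau s/\theta}+O(\log s).$$

All derivatives of $\mathcal V$ are monotone, so the leading term may be differentiated. Equation (18) then gives Eq. (7).

By Green's formula and the same asymptotics, the measure (17) has total mass zero. The variance in a disk $D_r$ is therefore minus the integral of the area $|D_r\setminus(D_r+\omega)|$ against that measure. This area is at most $\min(2r|\omega|,\pi r^2)$, and it is asymptotic to $2r|\omega|$ for $|\omega|\ll r$. Inserting Eq. (7) proves part (b). ∎

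## IV. Duality of Eigenvector Profiles

### A. Averaging over the Boundary Condition

Let $M(t,t')$ be the transfer matrix from $t'$ to $t$. Let $\mathcal E(z)=Y(\Xi^\dagger Y)^{-1}\Xi^\dagger$, with $Y=Y_z(\tau)$. Variation of constants for $(z-\mathcal H)^{-1}$ gives

$$\Pi_a(t,t')=iM(t,\tau)N_aM(\tau,t')\Lambda,\qquad N_a=\operatorname*{Res}_{z=\lambda_a}\mathcal E(z).\tag{22}$$

Fix the noise. The subspaces $\xi$ that meet the range of $Y_z(\tau)$ form a hypersurface $Z_z\subset\mathfrak M$. Its singular set has codimension at least three in $\mathfrak M$. Sard's theorem, applied to the manifold of pairs $(z,\xi)$ with $\xi$ a smooth point of $Z_z$, shows that the zeros of $f$ are almost surely simple. Then $N_a$ is an element of $P\mathfrak gQ$ of rank $d$.

Moving $\xi$ holomorphically along $e_b$ shifts $\lambda_a$ at the rate $d^{-1}\operatorname{Tr}e_bN_a$. Thus $N_a$ is conormal to $Z_{\lambda_a}$, and

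$$|\nabla_\xi\lambda_a|^2=\|N_a\|^2/d=o_a(\tau).$$

By the coarea formula, weighting eigenvalues by $o_a(\tau)$ and averaging over $\xi$ produces $d^2z$ times a multiple of the surface measure on $Z_z$. To find its mass, regard $b(P)$ as a function of $\xi$. The Poincaré–Lelong formula states that $\sum_a\delta_a\bar\delta_a\,b$ is $\pi$ times this measure, minus $\dim_{\mathbb C}\mathfrak M$. Integration over $\mathfrak M$ gives the mass $W\gamma/\pi$.

The measure is invariant under the stabilizer of $P$, which acts transitively on the unit elements of rank $d$ in $P\mathfrak gQ$. Hence, at each $z$, the noise keeps its original law, and $N_a/\|N_a\|$ is uniform up to a phase. The resulting densities are continuous in $z$, because transfer matrices are continuous in $z$ and have locally bounded moments.

In the Hermitian wire, replace $K$ by $e^{i\varphi}K$. The flux identity gives $|dE_a/d\varphi|=I_a(\tau)/2$. A given $E$ is an eigenvalue for $W$ values of $\varphi$ modulo $2\pi$. Weighting by $I_a(\tau)$ therefore gives the density $W/\pi$. Again the noise keeps its law, and by invariance the eigenvector is uniform in the solution space at $t=\tau$. That space is real, complex, or quaternionic for $\beta=1,2,4$.

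### B. Reversing the Gram Matrix

Suppose that positive $k\times k$ matrices over $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ obey

$$dG=G^{1/2}\,dh\,G^{1/2}+cG\,dt.\tag{23}$$

Here $h$ is a Dyson matrix Brownian motion whose diagonal entries have variance $\nu t$. Put $\kappa=1+(k-1)\dim_{\mathbb R}\mathbb F/2$.

Let $e$ be an independent uniform orthonormal $j$-frame, and put $a=G_\tau^{-1/2}e$. We claim that $\tilde G_t=a^\dagger G_{\tau-t}a$ obeys Eq. (23) in dimension $j$, with $c$ replaced by $\tilde c=\nu\kappa-c$.

Indeed, $G=A^\dagger A$ in law, where $A$ is an isotropic Brownian motion on $GL(k,\mathbb F)$ with a scalar drift. The process $A_{\tau-t}A_\tau^{-1}$ is of the same type, with the opposite Stratonovich drift. The frame $a$ has the conditional law of $A_\tau^{-1}e$. Finally, the drift $k(c-\nu\kappa/2)$ of $\log\det G$ changes sign under reversal, which determines $\tilde c$.

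For real $z$, the Gram matrix $G=Y^\dagger Y$ obeys Eq. (23), with $dh=\hat Y^\dagger(dB+dB^\dagger)\hat Y$ and $\hat Y=YG^{-1/2}$. In the Hermitian wire with $\beta=1,4$, choose the initial frame compatible with time reversal, so that $G$ is real or quaternionic. Itô's formula gives the following parameters.

| Wire | $\mathbb F$ | $k$ | $\nu$ | $c$ | $\tilde c$ |
|---|---|---|---|---|---|
| Hermitian | $\mathbb R,\mathbb C,\mathbb H$ | $W$ | $2$ | $2\gamma$ | $0$ |
| Non-Hermitian | $\mathbb C$ | $n$ | $\theta/d$ | $\theta W+(1-\theta)/2$ | $(\beta-2)/4$ |

The first row, with $j=1$, gives $I_a/I_a(\tau)=\mathcal I$ in law.

For the second row, Eq. (22) expresses $\|\Pi_a(\tau-t,\tau-t')\|^2/\|N_a\|^2$ as follows.

- **$\beta=1$.** Here $N_a\propto Yaa^TY^T\Omega$ with $j=1$. The ratio is $\tilde G_t\tilde G_{t'}$.
- **$\beta=4$.** Here $N_a\propto Y(a_1a_2^T-a_2a_1^T)Y^T\Omega$ with $j=2$. The ratio is $\frac12\operatorname{Tr}(\tilde G_t\operatorname{adj}\tilde G_{t'})$.
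- **$\beta=2$.** The ratio is $\tilde G_t\tilde G^\perp_{t'}$ with $j=1$. The second factor comes from the orthogonal complement of the solution space, transported by $(M^\dagger)^{-1}$. It is driven by $Q\,dB\,Q$ and is an independent copy of the first.

In each case, at $t=t'$ the logarithm of the ratio is a Brownian motion with variance $2t$ and drift $-1$. This proves Eq. (8).

For $t>t'$, conditioning on the reversed process up to time $t'$ replaces $\tilde G_t$ by $e^{\tilde c(t-t')}\tilde G_{t'}$. Since $\mathbb E\,\mathcal I=1$, the mean ratio is $e^{\tilde c|t-t'|}$. This proves Eq. (9). ∎

## V. Conclusion

For the wires considered here, the Poisson-transform duality holds throughout the localization crossover in classes A, AI†, and AII†. It follows from one identity for four subspaces, Lemma 1, which describes both non-Hermitian principal angles and Hermitian reflection. Local nonorthogonality plays the role of the Hermitian eigenfunction intensity.

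We have not treated spectral points far from the center line, a deterministic boundary condition at $t=\tau$, off-diagonal overlaps, or the seven hard-edge classes of Ref. [2].

## Appendix A: Proof of Lemma 1

Let $A_{\mathfrak g}$ denote the orthogonal projection of $A$ onto $\mathfrak g$. Completeness of the basis gives

$$\sum_ae_aAe_a=-\frac\theta d\operatorname{Tr}A-(1-\theta)A^\sharp,\qquad \sum_a\operatorname{Tr}(Ae_a)\operatorname{Tr}(A'e_a)=-d\operatorname{Tr}(A_{\mathfrak g}A').\tag{A1}$$

The $\sharp$ term is absent for $\beta=2$. For $\beta=1,4$, the range and kernel of $P$ are maximal isotropic for $\Omega$, so $P^\sharp=Q$. In all classes, $(PAQ)_{\mathfrak g}=PA_{\mathfrak g}Q$.

The first contraction gives $\sum_a\delta_a^2P=\sum_aQe_a(Q-P)e_aP=0$. The second gives $\sum_a\delta_a\operatorname{Tr}(AP)\,\delta_a\operatorname{Tr}(A'P)=0$. Hence $\sum_a\delta_a^2=0$.

Put $J=PQ'$, $t_k=\operatorname{Tr}J^k$, and $D=P-P'$. The matrix $D^2$ commutes with both projectors, and

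$$PQ'P=D^2P,\qquad QP'Q=D^2Q,\qquad P'QP'=D^2P',\qquad PQ'QP'P=-D^2(1-D^2)P .$$

Also $\operatorname{Tr}D^{2k}P=\operatorname{Tr}D^{2k}P'=t_k$ for $k\ge1$. It follows that

$$\operatorname{Tr}(D^{2j}J^lQP')=t_{j+l+1}-\mathbf 1_{l\ge1}\,t_{j+l}\qquad(j,l\ge0).\tag{A2}$$

Direct differentiation gives

$$\delta_at_k=k\operatorname{Tr}(e_aJ^kQ),\qquad \delta_a't_k=-k\operatorname{Tr}(e_aP'J^k).$$

We have $J^kQ\in\mathfrak g$, because for $\beta=1,4$, $(J^kQ)^\sharp=P(P'Q)^k=-J^kQ$. Equations (A1) and (A2) now give

$$-\sum_a\delta_at_j\,\delta_a't_k=d\,jk\,(t_{j+k}-t_{j+k+1}).$$

They also give

$$\begin{aligned}-\sum_a\delta_a'\delta_at_k&=k\sum_{j=1}^k\sum_a\operatorname{Tr}(e_aJ^je_aP'J^{k-j}Q)\\&=-k\sum_{j=1}^k\Big[\frac\theta d\,t_j\operatorname{Tr}(J^{k-j}QP')+(1-\theta)\operatorname{Tr}(D^{2j}J^{k-j}QP')\Big]\\&=d\,k\,(A_k-A_{k+1}).\end{aligned}$$

Since $t_k=dp_k$, these agree with Eq. (11). ∎

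## Appendix B: Proof of Lemma 2

Put $r=1+p_1\le1+W$. Constants do not depend on $W$, which is taken large.

### 1. Free evolution

Equation (11) gives $\mathcal Dr^k\le C_k-r^k$, so moment bounds at time $\tau$ persist afterwards.

Let $y=p_2/p_1^2\in[0,1]$. Using $p_3\le p_1p_2$ in Eq. (11), we find

$$\mathcal D\sqrt{p_1}\le-\tfrac14\sqrt{p_1}\,(y+p_1),\qquad \mathcal D(y\sqrt{p_1})\ge\sqrt{p_1}\,(1-6y-Cp_1).$$

For a small constant $c>0$, the function $h=\sqrt{p_1}(1-cy)$ therefore satisfies $\mathcal Dh\le-ch$ on $p_1>0$. The state $p_1=0$ is absorbing, so $e^{ct}h$ is a supermartingale. The exponential decay follows from $\mathbb Ep_1\le(\mathbb E\sqrt{p_1})^{2/3}(\mathbb Ep_1^2)^{1/3}$.

The increments in Eq. (14) are exact after time $\tau$. It remains to treat $0\le t\le\tau$.

### 2. Hermitian wire

By Eq. (12), $\frac{d}{dt}\mathbb Er^k\le(C_k+k\sigma)\,\mathbb Er^k$. The resulting bound depends only on $k$, on $s$, and on an upper bound for $\tau$. Moreover,

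$$\frac1W\sum_i(1-T_i)\phi'(T_i)=\phi'(0)+O(p_1/W).$$

This proves (i) and (ii).

### 3. Non-Hermitian wire

First let $\phi$ be a polynomial, and put $Z=X\ell$. Put $S=2P-1$ and $q=\operatorname{Tr}(\Lambda S\Lambda S)$, so that $v=\operatorname{Tr}\Lambda S$. We use

$$p_k=\frac{1}{2d}\operatorname{Tr}D^{2k},\qquad\|QP'\|^2=\|Q'P\|^2=dp_1 .$$

*Rotations.* We have $Z=\operatorname{Tr}\Lambda A$, where $A$ is a polynomial in $P,P'$ with $\|A\|\le C\sqrt{p_1}$. Equation (A1) gives $\sum_a[e_a,[e_a,\Lambda]]=-4\gamma\Lambda$. Hence

$$|Z|\le C\sqrt{np_1},\qquad\sum_a(\rho_aZ)^2\le Cp_1,\qquad\frac14\sum_a\rho_a^2Z=-\gamma Z.\tag{B1}$$

*The operator $\mathcal S$.* Each term of $\sum_a\delta_a\delta_a'Z$ has the form $\sum_a\operatorname{Tr}(AQe_aPA'Q'e_aP')$, where exactly one of the words $A,A'$ contains $\Lambda$. By Eq. (A1), this is a combination of

$$\operatorname{Tr}(AQP')\operatorname{Tr}(A'Q'P)\qquad\text{and}\qquad\operatorname{Tr}(AQP'A'^\sharp QP').$$

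In the product, the factor without $\Lambda$ is $O(p_1)$, because it is the trace of a polynomial in $T$ that vanishes at zero. The other factor is $O(\sqrt{np_1})$. The last trace is $O(p_1)$.

When $\delta_a$ and $\delta_a'$ act on different traces, Eq. (A1) produces terms $\operatorname{Tr}(A_{\mathfrak g}QP'A'Q'P)=O(p_1)$. Thus, with $\Gamma_{\mathcal S}$ defined like $\Gamma$,

$$|\mathcal SZ|\le C\sqrt n\,r^{3/2},\qquad|\Gamma_{\mathcal S}(\ell,Z)|+|\Gamma_{\mathcal S}(Z,Z)|\le Cp_1.\tag{B2}$$

*The drift.* Up to a matrix of Hilbert–Schmidt norm $O(\sqrt{p_1})$,

$$XD=i(z_1-z_2)Q\Lambda P+{\rm H.c.}$$

Both $XD$ and $X^2D$ have bounded operator norm. Therefore $X^2p_k=O(p_1)$ for $k\ge2$. Since $4\operatorname{Tr}(P\Lambda Q\Lambda)=2n-q$, we obtain

$$XZ=\phi'(0)|z_1-z_2|^2\Big(W-\frac q{2d}\Big)+O(\sqrt{np_1}).\tag{B3}$$

*The corrector.* Put $\chi=g'(\ell)Z/\gamma$. By Eq. (B1), the rotation part of $\mathcal A\chi$ cancels $Xg(\ell)$. This leaves

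$$\mathcal A[g(\ell)+\chi]=\mathcal Dg(\ell)+\mathcal S\chi+\gamma^{-1}\big[g'(\ell)XZ+g''(\ell)Z^2\big].\tag{B4}$$

Take $\ell=p_1$ and $g(\ell)=r^k$. Then $|\chi|\le Cr^k/\sqrt n$ and $|\mathcal S\chi|\le Cr^{k+1/2}/\sqrt n\le Cr^k$. The other terms on the right of Eq. (B4) are also at most $Cr^k$. Gronwall's inequality proves (i).

*Fast variables.* Equations (B1)–(B3) give $\mathcal AZ^2\le-\gamma Z^2+Cnr^3$.

The operator $\mathcal S$ vanishes on functions of $P$ alone. Using $\operatorname{Tr}S=0$ in Eq. (A1), we get

$$\mathcal Av=-\gamma v-(2n-q)\operatorname{Im}z_1,\qquad\mathcal Aq=-2\gamma q+O(v^2+n).\tag{B5}$$

Both $v$ and $q$ have quadratic variation rate $O(n)$, and $|q|\le2n$. Hence

$$\mathcal Av^2\le-\gamma v^2+Cn,\qquad\mathcal Aq^2\le-\gamma q^2+Cn(1+v^2).$$

Initially $Z=v=0$. Consequently,

$$\mathbb EZ^2+\mathbb Ev^2\le C,\qquad\mathbb E\int_0^\tau q^2\,dt\le Cn .$$

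Now let $g$ be as in (ii). We have $\mathbb E(|\chi|+|\mathcal S\chi|)=O(n^{-1/2})$ and $W/\gamma\to1/\theta$. Integrating Eq. (B4) proves Eq. (14) for polynomial $\phi$.

A change of $\phi$ by $\varepsilon$ in $C^2$ that preserves $\phi(0)=0$ changes each integrand in Eq. (14) by $O(\varepsilon r^3)$. Polynomial approximation therefore proves (ii) in general.

Finally, integrate the first equation in (B5) and divide by $\gamma$. The boundary term, the martingale, and the $q$ term all vanish in $L^2$. This proves (iii). ∎

## Appendix C: Proof of Lemma 3

### 1. The identity

Put $w_a=T/(1-x_aT)$. Partial fractions give

$$(1-T)x_ax_bw_aw_b=(1-x_a)w_a+(1-x_b)w_b-T-\frac{x_a(1-x_a)w_a-x_b(1-x_b)w_b}{x_a-x_b},$$

where the quotient is read as a derivative when $a=b$. Multiply by $m_am_b$ and sum over $a,b$. The first three terms disappear because $\sum_am_a=0$.

Let $h(x)=\sum_iT_i/(1-xT_i)$, and let $H[x,x']$ be the divided difference of $x(1-x)h(x)$. Symmetrizing the double sum in $\mathcal D$ gives

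$$\frac{\mathcal D\Psi_x}{\Psi_x}=\sum_am_ax_a(1-x_a)\big[\theta h(x_a)^2+(1-\theta)h'(x_a)\big]-\sum_{a,b}m_am_bH[x_a,x_b].$$

On the other hand,

$$\partial_a\Psi_x=-m_ah(x_a)\Psi_x,\qquad\partial_a^2\Psi_x=\big[m_a^2h(x_a)^2-m_ah'(x_a)\big]\Psi_x .$$

Substitution into Eq. (4) gives the same expression, because $(m_a-1)(m_a+\theta)=0$.

### 2. Uniqueness

Let an admissible function $u$ have a local maximum at $x^*\in\mathfrak X$. Approach $x^*$ along a ray in $\mathfrak X$ on which the coordinates are distinct. We claim that $\mathcal Mu$ has a nonpositive limit.

Write $u_a=\partial_au/m_a$. The pair $\{a,b\}$ contributes

$$2m_am_b\Big[(1-x_a-x_b)u_a+x_b(1-x_b)\frac{u_a-u_b}{x_a-x_b}\Big].$$

We group the coordinates by their values at $x^*$.

- A pair with different values contributes zero in Eq. (4), since $x_a(1-x_a)\partial_au=0$ at $x^*$ for every $a$.
- A coordinate outside $\{0,1\}$ has zero first derivative and a nonpositive second-order term. A coinciding pair of such coordinates contributes $m_ax_a(1-x_a)(\partial_a-\partial_b)^2u\le0$.
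- If $k$ coordinates equal $1$, together they contribute $-k^2\partial_au\le0$.
- The coordinates equal to $0$ share a common value $u_a\le0$, by admissibility and maximality. Together they contribute $\big(\sum_{x^*_b=0}m_b\big)^2u_a\le0$.

This proves the claim.

The function $U$ is admissible and tends to infinity at infinity in $\mathfrak X$. It satisfies

$$\mathcal MU=\sum_{a,b}m_am_b(1-x_a-x_b)=0.$$

Now let $u$ be the difference of two solutions with the same initial data. Suppose that $u-\varepsilon(U+t)$ is positive somewhere on $[0,t_1]\times\mathfrak X$. It then attains a positive maximum at a point $(t^*,x^*)$ with $t^*>0$. At that point $u>0$, and the left time derivative of $u$ is at least $\varepsilon$.

Pass to $x^*$ along a ray in the time-integrated equation. By the claim, the same derivative is at most zero, which is a contradiction. Letting $\varepsilon\to0$ gives $u\le0$, and exchanging the two solutions gives $u=0$. ∎
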